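# How Many Contracts Does Energy Demand Response Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the DR-VCG mechanism of Meir, Ma and Robu, a power company that must shed $M$ units of load publishes a menu of penalty contracts, and consumers bid on each of them. With suitable contracts, the sum of the winning bids bounds the probability of missing the target under every correlation among consumers. We determine how far this guarantee can be improved by enlarging the menu. Reductions are integers, and the benchmark is the least possible sum of preparation costs and expected failure cost under worst-case correlation.

For $\varepsilon\le 1/16$ and $M\ge16/\varepsilon^2$, coming within a factor $1+\varepsilon$ of this benchmark takes $M^{\Theta(1/\varepsilon)}$ contracts. The lower bound holds for three consumers and any selection rule, and extends to the communication of arbitrary randomized protocols. The upper bound is a deterministic truthful mechanism whose menu does not depend on the number of consumers. If the sum of bids must itself certify the ratio, there is a threshold at 2: nearly linearly many contracts suffice above it, while any fixed ratio below it needs quadratically many once there are enough consumers.

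## 1 Introduction

A grid operator who expects a shortage can pay consumers to cut their load. What each consumer delivers is uncertain, and depends on preparations that the operator does not see. Shortfalls may also be correlated, through the weather or a common supplier, in ways that nobody can report. The operator therefore needs both incentives for preparation and a trustworthy bound on the remaining risk.

**The DR-VCG mechanism.** Meir, Ma and Robu [2017] obtain both from one auction. The grid publishes penalty contracts, collects a bid on each from every consumer, chooses the cheapest valid set, and pays VCG prices. Suppose every contract charges a fixed penalty $f$ for a broken commitment, and the commitments add up to the target. They prove that the failure probability is then at most the sum of bids divided by $f$.

This inequality can hold with equality, but on other instances it overstates the risk by a factor linear in the number of consumers (Example 1). Meir et al. suggest that the grid add contracts over time, and leave open which ones. Every added contract is one more bid for every consumer, so we ask how many are needed.

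**Contribution.** We compare against the optimal social cost under worst-case correlation, with $n$ agents and an integer target $M$.

1. For $\varepsilon\le1/16$ and $M\ge4/\varepsilon$, ratio $1+\varepsilon$ requires $(\varepsilon M/4)^{\lfloor 1/(16\varepsilon)\rfloor}$ contracts, already for three agents. Dropping menus and incentives does not help, since any protocol needs that order of bits (Theorem 3).
2. One menu of $M^{O(1/\varepsilon)}$ contracts achieves ratio $1+\varepsilon$ for every $n$ (Theorem 4). For fixed $\varepsilon$, a variant with $nM^{O(1/\varepsilon)}$ contracts runs in time polynomial in $n$ and $M$ (Theorem 7).
3. With $O(\varepsilon^{-1}M\log(nM))$ Cliff contracts and a safety margin chosen by the auction, the sum of bids certifies ratio $2+\varepsilon$. For $n\geq 3$, certifying any ratio below $2-2/n$ requires $\lfloor M/n\rfloor^2/2$ contracts, whatever their shape (Theorems 8 and 9).

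**Related Work.** Ma et al. [2016; 2017] design truthful demand response mechanisms that meet a reliability target. Porter et al. [2008] and Singhal et al. [2026] adapt VCG to uncertain delivery by asking agents for probabilities or distributions. Nisan and Segal [2006] prove communication lower bounds for efficient allocation, and Dütting et al. [2024] prove information-theoretic barriers for combinatorial contracts. Reducing from set disjointness, as we do, is standard in this area.

The worst-case tail of a sum with given marginals is a classical subject. The two-variable case and the dual description go back to Makarov [1981] and Rüschendorf [1982]. The capped linear functions of Section 5 are those of the dual bound of Embrechts and Puccetti [2006]. Blanchet et al. [2020] give related bounds that are sharp under conditions such as monotone densities. For known marginals, Padmanabhan et al. [2021] compute the worst-case probability in pseudopolynomial time, and Haus [2014] approximates worst-case quantiles.

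A menu is a family of dual functions that must be fixed before the marginals are known. We know of no earlier bounds on the size of such a family.

## 2 Model

There are agents $N=\{1,\dots,n\}$ and an integer target $M\ge2$. Agent $i$ reduces $X_i\in D=\{0,\dots,M\}$ units, where larger reductions count as $M$. A vector $x\in D^n$ *fails* if $\sum_i x_i\le M-1$. We scale money so that a failure costs the grid $1$.

The private *type* of an agent is a finite set of *effort levels* $(c,\mu)$. Here $c\ge0$ is a cost and $\mu$ is the resulting distribution on $D$. At least one level is free.

Let $W(\mu_1,\dots,\mu_n)$ be the largest failure probability over all joint distributions with these marginals. The *social cost* of a profile of levels is
$$SC=\sum_i c_i+W(\mu_1,\dots,\mu_n),$$
and $OPT$ is its minimum over all profiles.

### 2.1 Contracts

A *contract* is a penalty function $F:D\to\mathbb R_+$. An agent who holds $F$ picks a level minimizing $c+E_\mu F$, and we denote the minimum by $C_i^*(F)$. A *menu* is a finite set $J$ of contracts that is fixed without knowing the types and contains the null contract $F\equiv0$.

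The *strength* of a contract set $S=(F_1,\dots,F_n)$ is
$$\operatorname{str}(S)=\min_{x\text{ fails}}\ \sum_iF_i(x_i).$$
We call $S$ *sound* if $\operatorname{str}(S)\ge1$, so that the penalties always cover the cost of a failure. For example, the *Fixed* contracts $\mathbf 1[x<\ell_i]$ form a sound set when $\sum_i\ell_i\ge M$.

### 2.2 The DR-VCG Mechanism

The grid publishes $J$ and a family $\mathcal S\subseteq J^n$ of *valid* sets. Meir et al. allow a general family and study the one defined by $\sum_i\ell_i\ge M$. We treat both $J$ and $\mathcal S$ as design choices. There is also a fallback option, which gives everyone the null contract and carries a reserve bid of $1$.

Agents bid on every contract. The mechanism selects an option $S^*$ with the least sum of bids $SB$, and we write $SB^*=SB(S^*)$. Agent $i$ receives
$$r_i=SB^*(N_{-i})-SB_{-i}(S^*)$$
and later pays $F_i(X_i)$. Here $SB_{-i}$ omits her bid, and $SB^*(N_{-i})$ is the least value of $SB_{-i}$ over options that give her the null contract.

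**Example 1 (Running example).** Each of $n=2M$ agents has one level, which is free. She reduces one unit, except with probability $p\le1/M$, when she reduces nothing. With Fixed contracts the grid needs $M$ commitments, so truthful bids give $SB^*=Mp$.

A failure requires $M+1$ agents to default. It is therefore also sound to charge every agent $1/(M+1)$ for defaulting. These contracts have $SB<2p$, which is smaller by a factor of more than $n/4$.

## 3 Analysis

The two facts in this section are known. We give short proofs in our notation.

### 3.1 Incentives

**Proposition 1** (cf. Meir et al., Theorem 2). *For any $J$ and $\mathcal S$, it is a dominant strategy to bid $C_i^*(F)$ on every $F$ and then pick a best level. Doing so gives nonnegative expected utility.*

*Proof.* The agent's expected utility is $SB^*(N_{-i})-[SB_{-i}(S^*)+c+E_\mu F_i]$. She cannot affect the first term. The stated strategy minimizes the bracket over all options and levels. The minimum is at most the first term, because the null contract costs her nothing. ∎

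From now on bids are truthful.

### 3.2 The sum of bids as a certificate

Let $\mathcal F$ be the set of nonincreasing functions $D\to[0,1]$.

**Proposition 2** (duality; cf. Rüschendorf [1982]). *$W(\mu_1,\dots,\mu_n)$ equals both:*

1. *the largest mass of a nonnegative measure on failing vectors whose $i$-th marginal is at most $\mu_i$ for all $i$;*
2. *the minimum of $\sum_iE_{\mu_i}F_i$ over sound sets.*

*The minimum is attained with $F_i\in\mathcal F$ and $F_i(M)=0$.*

*Proof.* Restricting a joint distribution to failing vectors gives a measure as in 1. Conversely, such a measure leaves residual marginals of equal mass, which can be coupled arbitrarily. The linear program in 2 is the dual of the one in 1.

Capping $F_i$ at $1$ preserves soundness. So does replacing $F_i(x)$ by $\min_{y\le x}F_i(y)$, since a failing vector still fails when a coordinate is lowered. Finally, no failing vector has a coordinate equal to $M$. ∎

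If all valid sets are sound, the outcome of DR-VCG therefore satisfies
$$OPT\le SC\le SB^*.$$
Soundness is also necessary for $SB(S)$ to bound the failure probability for all types, as agents with free deterministic reductions show.

We say that the mechanism *certifies ratio $\rho$* if all valid sets are sound and $SB^*\le\rho\cdot OPT$ on every instance. In particular, its social cost is then at most $\rho\cdot OPT$.

For two agents, the program in 2 is a bipartite vertex cover problem, so it has a 0/1 optimum. Hence the $M+1$ Fixed contracts certify ratio $1$. We show next that no small menu can do this for three agents.

## 4 Reliability and Menu Size

### 4.1 A lower bound

**Theorem 3.** *Let $n\ge3$, $0<\varepsilon\le1/16$ and $M\ge4/\varepsilon$, and put $T=(\varepsilon M/4)^{\lfloor1/(16\varepsilon)\rfloor}$.*

1. *For every menu with fewer than $T$ contracts, there is an instance in which every assignment of its contracts leads to $SC>(1+\varepsilon)OPT$.*
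2. *Consider any interactive randomized protocol, which the agents follow obediently, and after which each agent picks a level. If it achieves $SC\le(1+\varepsilon)OPT$ with probability at least $2/3$ on every instance, then it exchanges $\Omega(T)$ bits in the worst case.*

The idea is to give two agents many levels indexed by codewords, so that the risk is lower only when they choose the same word.

*Proof.* We use three agents, and any others always reduce $0$. Put
$$k=\lfloor1/(16\varepsilon)\rfloor,\qquad K=4k,\qquad q=\lfloor M/(2K)\rfloor\ge\varepsilon M.$$

*The code.* Greedily choose words in $\{0,\dots,q-1\}^{2k}$ at pairwise Hamming distance at least $k$. Each choice excludes at most $\binom{2k}{k}q^k\le(4q)^k$ words, so we obtain at least $(q/4)^k\ge T$ of them. Append to each word $z$ its reflection $(q-1-z_j)_j$.

This gives a set $\Sigma$ of words of length $K$, with coordinates indexed by $0,\dots,K-1$. A position where two original words differ yields one strict inequality in each direction. Hence
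$$|\{a:\sigma_a<\tau_a\}|\ge K/4\qquad\text{for all distinct }\sigma,\tau\in\Sigma. \tag{1}$$

*The levels.* Let $a$ and $b$ each be uniform on $\{0,\dots,K-1\}$, and let $\xi\in\{0,1\}$ have mean $3/4$. Level $\sigma$ of agent 1, level $\tau$ of agent 2, and the only level of agent 3 produce
$$\begin{aligned}X_1&=2qa+\sigma_a,\\ X_2&=2q(K-1-b)+q-1-\tau_b,\\ X_3&=M+1-2qK+q(1-\xi).\end{aligned}$$
These values lie in $D$ and determine $a,b,\xi$. Moreover,
$$X_1+X_2+X_3-M=2q(a-b)+(\sigma_a-\tau_b)-q\xi.$$
Since $|\sigma_a-\tau_b|<q$, the target is missed when $a<b$ and met when $a>b$. When $a=b$, it is missed exactly if $\xi=1$ or $\sigma_a<\tau_a$.

Suppose $\sigma\ne\tau$. Couple $a=b$, and place the event $\{\xi=0\}$ inside $\{\sigma_a<\tau_a\}$, which (1) allows. Thus $W=1$.

Suppose $\sigma=\tau$. The target is then missed exactly when the nonnegative variable $K-1-a+b+\xi$ is at least $K$. Its mean is $K-1/4$ under every coupling. By Markov's inequality, $W\le1-1/(4K)\le1-\varepsilon$.

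All costs of agents 1 and 2 will lie in $[0,\varepsilon^2/4]$. So unequal words give $SC\ge1$, while equal words give
$$SC\le1-\varepsilon+\varepsilon^2/2<\frac1{1+\varepsilon}. \tag{2}$$

*Part 1.* Give agent 1 all the levels in $\Sigma$. Choose their costs so that every contract in $J$ has a unique best level, which only requires avoiding finitely many hyperplanes. Then subtract the least cost from all of them, so that one level is free.

As $|J|<|\Sigma|$, some word $\tau$ is best under no contract. Give agent 2 the single level $\tau$. Every assignment now results in unequal words, whereas $OPT$ satisfies (2).

*Part 2.* Deciding whether two subsets of an $m$-element set intersect, with error at most $1/3$, requires $\Omega(m)$ bits of randomized communication [Kalyanasundaram and Schnitger, 1992]. Given nonempty $A,B\subseteq\Sigma$, let agents 1 and 2 have the levels in $A$ and $B$. Run the protocol, and compare the two chosen words using $O(\log|\Sigma|)$ more bits.

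If $A\cap B=\emptyset$, the words differ. Otherwise, by (2), they agree with probability at least $2/3$. Hence the protocol uses $\Omega(|\Sigma|)$ bits. ∎

For $M\ge16/\varepsilon^2$ we have $T\ge M^{1/(64\varepsilon)}$. Taking $\varepsilon=8/M$ instead shows that exact optimality needs $2^{\Omega(M)}$ contracts.

The high failure probabilities in the proof are inessential. Let each agent reduce $M$ with probability $1-p$ and otherwise behave as above, and multiply all costs by $p$. By Proposition 2(1), every social cost is multiplied by $p$.

### 4.2 A matching menu

**Theorem 4.** *For every $M\ge2$ and $0<\varepsilon\le1$, there is a menu of $M^{O(1/\varepsilon)}$ contracts, with penalties at most $1+\varepsilon$, such that for every $n$, DR-VCG over all sound sets from this menu certifies ratio $1+\varepsilon$.*

The difficulty is that rounding errors add up across agents. Rounding penalties to multiples of $\varepsilon$ gives a small menu but can lose $n\varepsilon$ in strength. Rounding them multiplicatively preserves strength but puts an extra logarithm in the exponent. We first make the contracts piecewise convex, which costs the error of only one agent. Piecewise convex contracts then have few multiplicative roundings.

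Fix an integer $k\ge2$, and put $\theta=1-1/k$ and $\delta=1/(kM)$. The *cells* of $F\in\mathcal F$ are the maximal intervals on which $\lfloor kF\rfloor$ is constant. There are at most $k+1$ of them.

Define $\check F$ on each cell as the lower convex envelope of $F$ on that cell. Then $\check F\le F$, with equality at the ends of each cell, and $\check F\in\mathcal F$. The next lemma is the Shapley–Folkman argument for one constraint [Aubin and Ekeland, 1976].

**Lemma 5.**

1. *Let $\phi_i$ be functions on finite integer intervals $I_i$, each with range of length at most $1/k$. Let $\nu_i$ be distributions on $I_i$ whose means sum to at most $b$. Then there are $y_i\in I_i$ with $\sum_i y_i\le b$ and $\sum_i\phi_i(y_i)\le\sum_iE_{\nu_i}\phi_i+1/k$.*
2. *For $F_i\in\mathcal F$, we have $\operatorname{str}(\check F_1,\dots,\check F_n)\ge\operatorname{str}(F_1,\dots,F_n)-1/k$.*

*Proof.* Minimizing $\sum_iE_{\nu_i}\phi_i$ over such distributions is a linear program with $n+1$ constraints besides nonnegativity. A basic optimum has at most $n+1$ positive entries. So all $\nu_i$ are point masses, except possibly one with two support points. Move that one to its smaller point. This proves 1.

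For 2, take a failing $x$. Write $\check F_i(x_i)=E_{\nu_i}F_i$, where $\nu_i$ has mean $x_i$ and is supported on the cell of $x_i$. Apply 1 to these cells with $b=M-1$. ∎

**Lemma 6.** *There is a map $F\mapsto\hat F$ from $\mathcal F$ to contracts that takes only $M^{O(k)}$ values and satisfies*
$$\theta^2\check F-2\delta\le\hat F\le\check F.$$
*It is computable with a number of arithmetic operations polynomial in $k$ and $M$.*

The proof, in Appendix A.1, encodes $\hat F$ by a word of length $O(k\log M)$ over four letters.

*Proof of Theorem 4.* Take $k=6+\lceil6/\varepsilon\rceil$. The menu consists of the contracts $(1+\varepsilon)G$, where $G$ agrees with some $\hat F$ on $\{1,\dots,M\}$ and $G(0)\in\{0,\delta,2\delta,\dots,1\}$. Its size is $(kM+1)M^{O(k)}=M^{O(k)}$.

Fix an optimal profile $(c_i,\mu_i)_i$, and let $F_1,\dots,F_n$ attain $W$ as in Proposition 2. Set $G_i(x)=\hat F_i(x)$ for $x\ge1$.

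At $x=0$ we use systematic rounding. Let $U$ be uniform on $[0,1)$, let $P_i=\sum_{j\le i}\check F_j(0)/\delta$, and set
$$G_i(0)=\delta\big(\lfloor P_i+U\rfloor-\lfloor P_{i-1}+U\rfloor\big).$$
Each error $G_i(0)-\check F_i(0)$ has mean zero and absolute value below $\delta$. By telescoping, the sum of all $n$ errors also has absolute value below $\delta$.

A failing vector $x$ has at most $M-1$ positive coordinates. Hence the errors of the agents with $x_i=0$ sum to at least $-M\delta=-1/k$. The additive losses of the other agents in Lemma 6 total at most $2/k$. By Lemma 5, for every value of $U$,
$$\sum_iG_i(x_i)\ge\theta^2\sum_i\check F_i(x_i)-\frac3k\ge\theta^3-\frac3k\ge1-\frac6k\ge\frac1{1+\varepsilon}.$$
So the contracts $(1+\varepsilon)G_i$ form a sound set.

On average over $U$ we have $G_i\le F_i$ pointwise. Thus some value of $U$ gives $\sum_iE_{\mu_i}G_i\le W$. An agent's bid is at most her cost at level $(c_i,\mu_i)$, so
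$$SB^*\le\sum_ic_i+(1+\varepsilon)W\le(1+\varepsilon)OPT. \qquad ∎$$

**Complexity.** Theorem 4 does not say how to find the cheapest sound set, and optimizing only approximately could destroy truthfulness. We can instead restrict $\mathcal S$ and optimize over it exactly.

**Theorem 7.** *For $0<\varepsilon\le1$, there are a menu of $nM^{O(1/\varepsilon)}$ contracts and a family $\mathcal S$ with which DR-VCG certifies ratio $1+\varepsilon$, and computes $S^*$ and all rewards in $(nM)^{2^{O(1/\varepsilon)}}$ arithmetic operations.*

The proof is in Appendix A.2.

## 5 Cliff Contracts vs. General Contracts

We now turn to the smallest useful menus. For $\ell\in D$ and $w\ge1$, let
$$R_{\ell,w}(x)=\min\{1,(\ell-x)_+/w\}.$$
For $\ell\ge1$ this is the Cliff contract of Meir et al. with parameters $f_\ell=1$, $\alpha=(1-w/\ell)_+$ and $\beta=1/w$.

Declare a set of these contracts valid if they share the same $w$ and $\sum_i\ell_i\ge M-1+w$. Such a set is sound, because the shortfalls in a failing vector total at least $w$. Thus $w$ acts as a safety margin, and a larger margin comes with a gentler penalty. The improvement in Example 1 has $\ell_i=1$ and $w=M+1$.

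**Theorem 8.** *Let $0<\varepsilon\le1$, and let $w$ range over the powers of $1+\varepsilon/2$ in $[1,nM]$. With these $O(\varepsilon^{-1}M\log(nM))$ contracts and the valid sets above, DR-VCG certifies ratio $2+\varepsilon$. It runs in time polynomial in $n$, $M$ and $1/\varepsilon$.*

*Proof.* For each $w$, selection and pricing are multiple-choice knapsack problems with a target of at most $(n+1)M$. These are solved by dynamic programming, as in Meir et al.

Fix an optimal profile. If $W\ge1/2$, the fallback gives $SB^*\le 2W$. Otherwise take any $p\in(W,1)$, and let $\ell_i$ be least such that $\Pr[X_i\le\ell_i]\ge p$. Let $\nu_i$ be the lowest $p$-fraction of $\mu_i$, normalized. That is, $\nu_i$ is a distribution on $\{0,\dots,\ell_i\}$ with $p\nu_i\le\mu_i$, and with equality below $\ell_i$.

Since $p>W$, Proposition 2(1) shows that no coupling of the $\nu_i$ fails with certainty. In particular, $w:=\sum_i\ell_i-(M-1)$ lies in $[1,nM]$.

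Put $Z_i=\min\{w,\ell_i-X_i\}\in[0,w]$ and $Z=\sum_iZ_i$. Choose a coupling of the $\nu_i$ that minimizes $E[Z^2]$. We claim that any two values of $Z$ on its support differ by at most $w$. This is the usual rearrangement step [Puccetti and Rüschendorf, 2012]. If two support points have values $z>z'+w$, then some $Z_i$ is larger at the first by an amount $g\in(0,w]$. Swap coordinate $i$ between equal small masses of the two points. This preserves the marginals and changes $E[Z^2]$ by a positive multiple of $g(g-z+z')<0$, a contradiction.

Some support point does not fail, and there $Z\le w-1$. Hence $Z<2w$ everywhere on the support, and
$$\sum_iE_{\mu_i}R_{\ell_i,w}=\frac pw\,E[Z]<2p.$$
Rounding $w$ down to the grid keeps the set valid and multiplies penalties by at most $1+\varepsilon/2$. Thus $SB^*\le\sum_ic_i+(2+\varepsilon)p$. Now let $p\downarrow W$. ∎

For large $n$, no other contract shapes can certify a substantially better ratio with a menu nearly linear in $M$.

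**Theorem 9.** *Let $n\ge3$ and $m=\lfloor M/n\rfloor$. Certifying any finite ratio requires $|J|\ge M+1$. Certifying a ratio $\rho<2-2/n$ requires $|J|\ge m(m+1)/2$.*

*Proof.* Every agent below has a single free level.

For $a\in D$, let agents 1 and 2 surely reduce $a$ and $M-a$, and let the others reduce nothing. Then $OPT=0$, so all selected penalties vanish at these values. By soundness, $a$ is the first zero of $F_1$. This gives $M+1$ distinct contracts.

Next fix integers $1\le s\le a\le m$. Put $h_i=a$ for $i<n$ and $h_n=M+s-(n-1)a$, so that $\sum_ih_i=M+s$. Agent $i$ reduces $h_i-s$ with probability $p$, and $h_i$ otherwise. All these values lie in $D$. A failure requires two low outcomes, so $OPT\le np/2$.

There are finitely many options, so the same one is selected along some sequence $p\to0$. It cannot be the fallback. Along this sequence,
$$\sum_i\big[(1-p)F_i(h_i)+pF_i(h_i-s)\big]\le\rho np/2.$$
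It follows that $F_i(h_i)=0$ for all $i$, and that $\sum_iF_i(h_i-s)<n-1$. So two distinct agents $i,j$ pay less than $1$ at their low outcomes, and we may assume $i<n$. We now recover $(a,s)$ from $F_i$.

- If $i$ reduces $x<a-s$ and everyone else is high, the vector fails. Hence $F_i(x)\ge1$.
- If $i$ reduces $x<a$, agent $j$ is low and the rest are high, the vector fails. Hence $F_i(x)\ge1-F_j(h_j-s)>0$.

Thus $a-s$ is the first point where $F_i<1$, and $a$ is its first zero. Each of the $m(m+1)/2$ pairs needs its own contract. ∎

## 6 Discussion

Under worst-case correlation, the sum of bids can be made an arbitrarily accurate certificate, and Theorems 3 and 4 determine the required menu size up to a constant in the exponent when $M\ge16/\varepsilon^2$. Theorem 8 also gives a simple rule for setting penalties: the charge per missing unit is the cost of a failure divided by the safety margin $w$, and the auction picks the margin.

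One might hope for smaller menus when agents are known to be independent. For multiplicative guarantees the opposite holds, at least if very small failure probabilities are allowed.

**Proposition 10.** *Suppose social cost is defined using the failure probability under independence. Then for two agents and any $\rho\ge1$, a menu that can induce $SC\le\rho\cdot OPT$ on every instance has $2^{\Omega(M)}$ contracts.*

The proof is in Appendix A.3.

We have not determined the constant in the exponent $\Theta(1/\varepsilon)$, nor whether the running time in Theorem 7 can be reduced to $(nM)^{O(1/\varepsilon)}$. Our bounds concern social cost, and do not limit the rewards that the grid pays.

## A Proofs

### A.1 Counting Contracts

*Proof of Lemma 6.* Put $h=\check F+1/M$ and $L=\log_2(2M)$. The function $h$ is nonincreasing, with values in $[1/M,2]$. Let $d(p)=h(p)-h(p+1)$ if $p+1$ is in the cell of $p$, and $d(p)=0$ otherwise. Within a cell, $d$ is nonincreasing and less than $1/k$.

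*Construction.* Cover each cell by blocks, from left to right. For a block starting at $p$, let $e(p)$ be the largest integer $e\in[0,L]$ with
$$(2^e-1)\,d(p)\le h(p)/k.$$
The block consists of $2^{e(p)}$ consecutive points, truncated at the end of the cell. By convexity, $\theta h(p)\le h\le h(p)$ on the block.

On this block, let $g$ be the largest number of the form $2\theta^j$, with $j\in\mathbb N$, that is at most $\theta h(p)$. Then $\theta^2h\le g\le h$ everywhere. Set $\hat F=(g-1/M)_+$. The required inequalities follow from $(1-\theta^2)/M\le2\delta$. The construction takes polynomially many operations, so it remains to count the functions $g$.

*There are $O(kL)$ blocks.* Consider consecutive blocks in one cell, starting at $p$ and at $p'=p+2^e$, where $e=e(p)$. Since $2^e\le M$, we have $e+1\le L$. The maximality of $e$ gives
$$d(p)>\frac{h(p)}{k2^{e+1}}\ge\frac1{2kM^2}.$$

If $d(p')\ge d(p)/2$, then $h(p)-h(p')\ge2^ed(p')>h(p)/(4k)$. This case occurs at most $4kL$ times in all of $D$.

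Otherwise $d$ more than halves, starting from a value between $1/(2kM^2)$ and $1/k$. This case occurs at most $2L$ times per cell. So the number of blocks is
$$B\le4kL+(k+1)(2L+1).$$

*The exponents have total variation $O(kL)$.* For $p,p'$ as above, let $t=\lceil\log_2(h(p)/h(p'))\rceil$. If $t\le e$, then
$$(2^{e-t}-1)\,d(p')\le2^{-t}(2^e-1)\,d(p)\le h(p')/k.$$
So $e(p')\ge e-t$, and this is trivially true if $t>e$. The decreases of the exponent therefore total at most $B+L$ within cells, and at most $kL$ between cells. Starting from $0$, its increases exceed its decreases by at most $L$.

*Encoding.* The index $j$ never decreases from one block to the next, and it is at most $2+k\ln(2M)$. Hence $g$ is determined by the cell boundaries together with a word of length $O(kL)$ in four instructions: increase $e$, decrease $e$, increase $j$, and output the next block. This leaves at most $(M+1)^k\,4^{O(kL)}=M^{O(k)}$ possibilities. ∎

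### A.2 Computational Complexity

*Proof of Theorem 7.* We separate large penalties, which a dynamic program can track, from small ones, which we handle with Lagrange multipliers. Put
$$k=10+\lceil12/\varepsilon\rceil,\qquad Q=k^22^k,\qquad V=\{0,1/Q,\dots,1\}.$$

*Plans.* A *plan* consists of:

- common multipliers $\lambda_u\in[0,1]$ for $u\in V$, which are multiples of $1/(kM)$;
- for each agent, a nonincreasing $A_i:D\to V$ with $A_i(M)=0$, whose first zero we call $z_i$;
- for each agent, numbers $\beta_{iu}\in[0,1]$ for $u\in V$, which are multiples of $1/(kn)$.

Let $t_u=\min\{\sum_ix_i:\sum_iA_i(x_i)\le u\}$. A plan is *admissible* if
$$u+\sum_i\beta_{iu}-\lambda_u(M-1-t_u)\ge1-\frac4k\qquad\text{whenever }t_u\le M-1. \tag{3}$$
A plan defines the following functions in $\mathcal F$:
$$H_i(x)=\min\Big\{1,\ A_i(x)+\max_{u\in V}\big(\beta_{iu}-\lambda_u(x-z_i)_+\big)_+\Big\}.$$
Let $G_i=\hat H_i$ on $\{1,\dots,M\}$, and let $G_i(0)$ be $H_i(0)$ rounded down to a multiple of $1/(kn)$. The valid sets are the sets $\big(\frac{k}{k-10}G_i\big)_i$ arising from admissible plans. By Lemma 6, they use $nM^{O(k)}$ contracts.

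*Soundness.* Let $x$ fail, and put $u=\sum_iA_i(x_i)$. If $u>1$ or some $H_i(x_i)=1$, then $\sum_iH_i(x_i)\ge1$.

Otherwise, $t_u\le\sum_i\min(x_i,z_i)$, and so $\sum_i(x_i-z_i)_+\le M-1-t_u$. Then (3) gives $\sum_iH_i(x_i)\ge1-4/k$. Since a failing vector has at most $M-1$ positive coordinates, Lemmas 5 and 6 yield
$$\operatorname{str}(G_1,\dots,G_n)\ge\theta^2(1-5/k)-2/k-1/k\ge1-10/k.$$

*Running time.* Enumerate $\lambda$, and process the agents in order. The state records $t_u$ and $\sum_i\beta_{iu}$, for every $u\in V$, over the agents processed so far. Initially all of these are $0$. Adding an agent with function $A$ replaces $t_u$ by
$$\min\{x+t_{u-A(x)}:x\in D,\ A(x)\le u\}.$$
For each state we keep the least sum of bids, and at the end we test (3). The numbers of multiplier vectors, states and choices per agent are all $(knM)^{O(Q)}=(nM)^{2^{O(1/\varepsilon)}}$. To compute $r_i$, repeat with agent $i$ restricted to choices that give the null contract.

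*Approximation.* Fix an optimal profile and functions $F_i$ as in Proposition 2, extended by zero beyond $M$. Consider the $k$ thresholds $2^{-t}/k$, for $t=1,\dots,k$. Those below any given $v\geq 0$ sum to at most $2v$. By averaging, one threshold $\eta$ satisfies
$$\eta\sum_i\Pr[F_i(X_i)>\eta]\le2W/k. \tag{4}$$

Let $z_i$ be the first point with $F_i(z_i)\le\eta$. For $x<z_i$, let $A_i(x)$ be $F_i(x)$ rounded down to $V$. For $x\ge z_i$, let $A_i(x)=0$. As $1/Q\le\eta/k$, we have $A_i\ge\theta F_i>0$ below $z_i$. Checking $x<z_i$ and $x\ge z_i$ separately gives
$$A_i(x)+F_i(z_i+y)\ge\theta F_i(x+y)\qquad(x,y\in D).$$

Fix $u$ with $b:=M-1-t_u\ge0$, and a vector $x$ attaining $t_u$. For every $y\in D^n$ with $\sum_iy_i\le b$, the vector $x+y$ fails. Therefore $\sum_iF_i(z_i+y_i)\ge\theta-u$.

Each function $y\mapsto F_i(z_i+y)$ takes values in $[0,1/k]$. By Lemma 5(1), the bound drops by at most $1/k$ if the $y_i$ are replaced by distributions with total mean at most $b$. Linear programming duality now gives $\lambda_u\ge0$ such that
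$$\sum_i\beta_{iu}-\lambda_ub\ge1-\frac2k-u,\qquad\text{where }\beta_{iu}=\min_{y\in D}\big(F_i(z_i+y)+\lambda_uy\big)\in[0,\eta].$$
We may assume $\lambda_u\le1$, since for every $\lambda_u\ge1$ the minima are attained at $y=0$.

Round $\lambda_u$ up and the $\beta_{iu}$ down to their grids. This loses at most $2/k$, so (3) holds. For $u$ with $t_u\ge M$, set $\lambda_u=\beta_{iu}=0$.

The resulting plan has $H_i(x)\le F_i(x)$ for $x\ge z_i$, and $H_i(x)\le F_i(x)+\eta$ for $x<z_i$. Using $G_i\le H_i$ and (4),
$$SB^*\le\sum_ic_i+\frac{k}{k-10}\Big(1+\frac2k\Big)W\le(1+\varepsilon)OPT. \qquad ∎$$

### A.3 Independent Agents

*Proof of Proposition 10.* Let $K=\lfloor M/2\rfloor$, and let $\Sigma$ be the set of words in $\{0,1\}^K$ with $\lfloor K/2\rfloor$ ones. Fix $0<\eta<1/(\rho(K^2+1))$.

For $a,b\in\{0,\dots,K-1\}$, level $\sigma$ of agent 1 reduces $2a+\sigma_a$ with probability $\eta^{K-a}$. Level $\tau$ of agent 2 reduces $M-2b-\tau_b$ with probability $\eta^{b+1}$. With the remaining probability, each agent reduces $M$.

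The pair $(a,b)$ has probability $\eta^{K+1+b-a}$. It fails exactly when $a<b$, or when $a=b$ and $\sigma_a<\tau_a$. So equal words fail with probability at most $K^2\eta^{K+2}$. Distinct words of equal weight have a coordinate with $\sigma_a<\tau_a$, so they fail with probability at least $\eta^{K+1}$.

Suppose $|J|<|\Sigma|$. As in Theorem 3(1), give agent 1 all levels, with costs in $[0,\eta^{K+2}]$ that make her best responses unique. Give agent 2 a single word that agent 1 never chooses. Every assignment then costs at least $\eta^{K+1}$, while
$$OPT\le(K^2+1)\eta^{K+2}<\eta^{K+1}/\rho.$$
Hence ratio $\rho$ requires $|J|\ge\binom K{\lfloor K/2\rfloor}=2^{\Omega(M)}$. ∎
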